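\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cl}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Random Slices of Convex Bodies]{Volumes and Limiting Means for Random Slices of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the volumes of the slices of a convex body in $\R^N$ by the translates of a random subspace, of any codimension, are given by one entropy maximization formula. With high probability the formula is correct to within a factor $e^{o(N)}$, provided that the ratio of the outer and inner radii of the body is at most a power of $N$ and the slice is not very close to the boundary. For isotropic bodies and codimension proportional to $N$, we deduce that means of functions of finitely many coordinates over random slices are asymptotically Gaussian integrals. Here the distance of the slice from the origin is of order $\sqrt N$ and below the threshold where slices become empty. Two scalar equations determine the variance of the Gaussian and the law of its center, which can remain random in the limit.
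\end{abstract}

\maketitle

\section{Introduction}

Peterson and Sengupta \cite{PS1,PS2} proved that the mean of a function of $k$ coordinates over an affine slice of $S^{N-1}(\sqrt N)$, of fixed codimension, tends to a Gaussian integral as $N\to\infty$. Their starting point is that a slice of a sphere is again a sphere, with known center, radius and volume. In this paper we find a substitute for this fact that applies to a general convex body $K$ and to every codimension $m$, when the direction of the slice is random. It reads
\begin{equation}\label{E:intro}
\Vol(K\cap A)=e^{o(N)}\,\frac{|S^{N-m-1}|}{|S^{N-1}|}\;\sup_{Z}\frac{e^{h(Z)}}{\big(\E|Z-\E Z|^2\big)^{m/2}}.
\end{equation}
Here $Z$ runs over the random vectors with an $N$-dimensional density on $K$ whose \emph{mean} lies on the affine subspace $A$, and $h$ is entropy. Theorem \ref{T:vol} shows that, with high probability, \eqref{E:intro} holds at once for all translates $A$ of a random subspace that meet $(1-1/N)K$. It suffices that $K$ lie between two balls about the origin whose radii have ratio at most a power of $N$.

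We then use \eqref{E:intro} to find the limiting means when $m/N$ stays away from $0$ and $1$ and $A$ is at distance $\rho\sqrt N$ from the origin, with $\rho>0$ below the threshold where slices become empty. Theorem \ref{T:means} does this for bodies of radius $O(\sqrt N)$, volume at least $e^{-O(N)}$ and inner radius at least $N^{-O(1)}$. Corollary \ref{C:iso} extends it to all isotropic bodies. The limit is still a Gaussian integral, but its variance depends on the body and, unlike for the sphere, its center can be random. Central slices ($\rho=0$) are covered by the volume formula but not by our result on means.

\subsection{Notation, Definitions, and Background}

We write $B$ for the Euclidean unit ball, $|S^j|$ for the area of the unit $j$-sphere, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive constants, universal unless stated otherwise. We abbreviate ``with probability tending to $1$ as $N\to\infty$'' to w.h.p., and a random term $o(N)$ is one whose ratio to $N$ tends to $0$ in probability. For $1\le m<N$ put
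\begin{equation}\label{E:omega}
\omega=\frac{|S^{N-m-1}|}{|S^{N-1}|},\qquad\text{so that}\qquad
\log\omega=\sum_{j=0}^{m-1}\frac12\log\frac{N-j}{2\pi}+O(\log N).
\end{equation}

If $Z$ has a density on an affine subspace, then $h(Z)$ is its entropy relative to Lebesgue measure on that subspace, and
\[
V(Z)=\E|Z-\E Z|^2 .
\]
We call $Z$ \emph{$s$-log-concave} if its density times $e^{s|x|^2/2}$ is log-concave. It is \emph{isotropic} if it has mean $0$ and covariance $I$. A body is isotropic if the uniform distribution on it is.

Let $K\subset\R^N$ be a convex body, $b$ an interior point, and $A\ni b$ an affine subspace of dimension $d\geq1$. For $s\ge0$ define
\begin{equation}\label{E:W}
\begin{split}
W_A(b,s)&=\min_{\xi}\,\log\int_{K\cap A}e^{\la\xi,x-b\ra-s|x-b|^2/2}\,dx\\
&=\max\Big\{h(Z)-\frac s2V(Z):\ Z\in K\cap A,\ \E Z=b\Big\}.
\end{split}
\end{equation}
The equality is the Gibbs variational principle. The maximizer has density proportional to the integrand at the minimizing $\xi$, and so it is $s$-log-concave. For $0<n<d$ define
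\begin{equation}\label{E:S}
\begin{split}
S^n_A(b)&=\max\Big\{h(Z)-\frac n2\log V(Z):\ Z\in K\cap A,\ \E Z=b\Big\}\\
&=\max_{s>0}\Big\{W_A(b,s)+\frac n2\log\frac{es}{n}\Big\},
\end{split}
\end{equation}
and let $S^0_A(b)=W_A(b,0)$. The two lines of \eqref{E:S} agree because $-\frac s2V+\frac n2\log\frac{es}n$ has maximum $-\frac n2\log V$, attained only at $s=n/V$. The maximum over $s$ in \eqref{E:S} exists because $W_A(b,s)$ is continuous, decreasing, and at most $\frac d2\log(2\pi/s)$. Thus \emph{a maximizer $Z$ in \eqref{E:S} is the maximizer in \eqref{E:W} for $s=n/V(Z)$}.

When $A=\R^N$ we drop the subscript and write
\begin{equation}\label{E:Phi}
\Phi(b,s)=W(b,s)+\frac m2\log\frac{es}m,\qquad S(b)=S^m(b)=\max_{s>0}\Phi(b,s).
\end{equation}
In this case the maximizers belong to the family of probability measures
\[
d\mu_{s,y}(x)\ \propto\ 1_K(x)\,e^{-s|x-y|^2/2}\,dx,\qquad s>0,\ y\in\R^N .
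\]
We call these \emph{windows}. The supremum in \eqref{E:intro} is the supremum of $e^{S}$ on $A$. The function $S$ does not depend on $A$, and Lemma \ref{L:conc} will show that it is concave.

\subsection{Related literature}

The limit in \cite{PS1,PS2} is the Gaussian Radon transform of Holmes and Sengupta \cite{HS}; see also Alam \cite{Al}. For isotropic convex bodies, Klartag's central limit theorem \cite{K1} and its pointwise form by Eldan and Klartag \cite{EK} describe random slices whose codimension is at most a small power of $N$. In that range the first-order answer does not depend on the body. Finer asymptotics for $\ell_p$ balls in fixed codimension are in \cite{APS}. In proportional codimension there are estimates up to constant factors in radius, such as \cite{GHT}. There is also a sharp criterion for the slice to be non-empty \cite{Go,ALMT}.

Exact exponential rates are known in models with product or spherical structure. Gardner's formula \cite{Ga} for a ball cut by random half-spaces was proved by Shcherbina and Tirozzi \cite{ST}; see also \cite{Ta}. Formulas for random linear measurements of a vector with independent coordinates were proved in \cite{RP,BK}. In the language of that subject, \eqref{E:intro} is a formula of Thouless--Anderson--Palmer type and \eqref{E:RS} below are replica-symmetric equations. We know of no earlier result of this kind for general convex bodies.

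Several ideas in the proofs come from elsewhere. Adding one constraint at a time is the cavity method \cite{Ta}. Obtaining bounds uniform in the center $b$ from many nearly orthogonal samples is an idea of Subag \cite{Su}; see also \cite{CPS}. Windows are the measures of Eldan's stochastic localization \cite{El}. The second moment computation in Lemma \ref{L:hyp} is in the spirit of Hall and Li \cite{HL}. Lemma \ref{L:conc} is a non-symmetric, quantitative relative of the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. Its proof uses Bochner's formula as in \cite{CFM,Ha,K2}.

\section{Limiting Results}

We first list the known results that we use. We then prove the volume formula and apply it to means.

\subsection{Previous Results}

We use freely Pr\'ekopa's theorem, Gaussian concentration, and the bounds
\begin{equation}\label{E:ent}
h(Z)\le\frac12\log\det\big(2\pi e\Cov Z\big)\le\frac d2\log\frac{2\pi eV(Z)}{d}
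\end{equation}
in dimension $d$. If $Z$ is $s$-log-concave, the Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{E:BL}
\Var f(Z)\le s^{-1}\E|\nabla f(Z)|^2,\qquad\text{and so}\qquad \Cov Z\le s^{-1}I .
\end{equation}
If $Z$ is log-concave and $Q\ne0$ is a polynomial of degree at most $2$, then \cite{CW}
\begin{equation}\label{E:CW}
\|Q(Z)\|_4\le C\|Q(Z)\|_2,\qquad \Pb\big(|Q(Z)|\le\varepsilon\,\E|Q(Z)|\big)\le C\sqrt\varepsilon .
\end{equation}
An isotropic log-concave density $p$ on $\R^2$ satisfies (see \cite[Section 5]{LV})
\begin{equation}\label{E:plane}
p(x)\ge c\quad\text{for }|x|\le c,\qquad p(x)\le Ce^{-c|x|}\quad\text{for all }x.
\end{equation}

Let $H$ be a uniformly random linear subspace of codimension $m$ in $\R^N$, let $\ell\le N-m$, and let $[x_1,\dots,x_\ell]$ be the volume of the parallelepiped spanned by the $x_i$. For Borel $f\ge0$, the Blaschke--Petkantschin formula \cite{Ru} states that
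\begin{equation}\label{E:BP}
\E\int_{H^\ell}f(x)\,[x_1,\dots,x_\ell]^m\,dx=\prod_{i=0}^{\ell-1}\frac{|S^{N-m-1-i}|}{|S^{N-1-i}|}\int_{(\R^N)^\ell}f(x)\,dx .
\end{equation}
Each factor in the product is at most $\omega$.

The first half of the next theorem is due to Gordon \cite{Go}. The second follows from \cite[Theorem I]{ALMT}, since the statistical dimension of a cone is at least the square of the width $w$ defined here.

\begin{theorem}\label{T:Gordon}
Fix $\varepsilon>0$. Let $T\subset S^{N-1}$ be closed, let $w=\E\max_{x\in T}\la G,x\ra$, and let $H$ be a uniformly random subspace of codimension $m$. If $w\le\sqrt m-\varepsilon\sqrt N$, then $H$ misses $T$ w.h.p. If $T$ generates a convex cone and $w\ge\sqrt m+\varepsilon\sqrt N$, then $H$ meets $T$ w.h.p.
\end{theorem}

In the last result, weak convergence is from \cite{DF} and \cite[Theorem 2.1]{DZ}. Log-concavity upgrades it to the stated form by \cite[Proposition 2]{CS}.

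\begin{theorem}\label{T:DF}
Let $Z_d,Z_d'$ be independent copies of a log-concave vector in $\R^d$. Suppose that $|Z_d|^2/d\to v_0\in(0,\infty)$ and $\la Z_d,Z_d'\ra/d\to0$ in probability. Fix $k$, and let $p_d$ be the density of the coordinates of $Z_d$ along a uniformly random orthonormal $k$-frame, given the frame. Let $p$ be the density of $N(0,v_0I_k)$. Then $\sup_x e^{a|x|}|p_d(x)-p(x)|\to0$ in probability for every $a>0$.
\end{theorem}

\subsection{The Main Result}

Here is the precise form of \eqref{E:intro}. We have not tried to optimize the exponent $7/8$.

\begin{theorem}\label{T:vol}
There are universal constants $C,N_0$ with the following property. Let $N\ge N_0$ and $1\le m<N$. Let $K\subset\R^N$ be a convex body with $rB\subset K\subset RB$, and put $\Lambda=\log(NR/r)$. Let $H$ be a uniformly random linear subspace of codimension $m$. Then, with probability at least $1-e^{-N}$, every translate $A$ of $H$ that meets $(1-1/N)K$ satisfies
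\begin{equation}\label{E:main}
\Big|\log\Vol(K\cap A)-\log\omega-\sup_{b\in A\cap\operatorname{int}K}S(b)\Big|\le CN^{7/8}\Lambda^2 .
\end{equation}
\end{theorem}

\begin{proof}
The proof uses Lemmas \ref{L:hyp} and \ref{L:up}, which are proved afterwards. Put $\delta=N^{-3}$ and $K'=(1-\delta)K$. Fix a $\delta^2r$-net $\mathcal N\subset K'$ of $K'$ with at most $e^{CN\Lambda}$ points. If $b,b'\in K'$ and $|b-b'|\le\delta^2r$, then the map
\begin{equation}\label{E:hom}
x\mapsto b'+(1-\delta)(x-b)=(1-\delta)x+\delta\big(b+\delta^{-1}(b'-b)\big)
\end{equation}
sends $K$ into $K$ and $b+H$ onto $b'+H$. It decreases $V$ and lowers entropies by at most $1$. Hence each of $W(b,s)$, $S(b)$ and $S^0_{b+H}(b)$ changes by at most $1$ when $b$ is replaced by $b'$.

\smallskip
\emph{The lower bound.} Fix $b\in\mathcal N$. Generate $H=H_m$ from $H_0=\R^N$ by $H_{j+1}=H_j\cap\theta_j^\perp$, where $\theta_j$ is uniform on the unit sphere of $H_j$. We follow the quantities
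\[
\Theta_j=S^{m-j}_{b+H_j}(b),\qquad\text{for which}\qquad \Theta_0=S(b),\quad \Theta_m=S^0_{b+H}(b).
\]
Condition on $H_0,\dots,H_j$, and write $d=N-j$ and $n=m-j$. Let $s$ be the smallest maximizer in \eqref{E:S} for $\Theta_j$, and let $Z$ be the corresponding vector, so that $V=V(Z)=n/s$. Let $g$ be the density of $Z-b$ on $H_j$, and put
\[
I(\theta)=\inf_\xi\int_{H_j\cap\theta^\perp}g(x)e^{\la\xi,x\ra}\,dx .
\]
By the first line of \eqref{E:W}, $W_{b+H_{j+1}}(b,s)=W_{b+H_j}(b,s)+\log I(\theta_j)$. Using the same $s$ as a candidate for $\Theta_{j+1}$, we get
\begin{equation}\label{E:step}
\begin{split}
\Theta_{j+1}-\Theta_j&\ge\log I(\theta_j)+\frac{n-1}2\log\frac{es}{n-1}-\frac n2\log\frac{es}n\\
&\ge\log\big(I(\theta_j)\sqrt V\big)-\frac1{2n}.
\end{split}
\end{equation}
For $n=1$ the term with $n-1$ is read as $0$, and we use that $W$ decreases in $s$.

By Lemma \ref{L:hyp}(a), the increment \eqref{E:step} is always at least $\frac12\log\frac d{2\pi}-C\log N$. If $n\ge N^{7/8}$, Lemma \ref{L:hyp}(b) shows that it is at least $\frac12\log\frac d{2\pi}-CN^{-1/8}$, except on an event of conditional probability at most $\exp(-cN^{1/8})$. The probability that at least $J$ of these exceptional events occur is at most $2^N\exp(-cJN^{1/8})$. Take $J=C_1N^{7/8}\Lambda$, with $C_1$ so large that this is at most $e^{-N}/(2|\mathcal N|)$.

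There are at most $N^{7/8}$ steps with $n<N^{7/8}$. Sum over $j$, use \eqref{E:omega}, and pass from $\mathcal N$ to $K'$ by \eqref{E:hom}. With probability at least $1-e^{-N}/2$ we obtain, for all $b\in K'$,
\[
\log\Vol\big(K\cap(b+H)\big)\ge S^0_{b+H}(b)\ge\log\omega+S(b)-CN^{7/8}\Lambda^2 .
\]
Now let $A$ be a translate of $H$ containing a point $x_0\in(1-1/N)K$. Contraction towards $x_0$ with ratio $1-N^{-2}$ preserves $A$, maps $K$ into $K'$, and lowers $S$ by at most $1$. So the supremum of $S$ on $A\cap K'$ is within $1$ of the one in \eqref{E:main}. This proves the lower bound.

\smallskip
\emph{The upper bound.} We work on the event of Lemma \ref{L:up}. Let $A$ and $x_0$ be as above, let $d=N-m$, and let $X$ be uniform on $K\cap A$, with mean $\bar b$. By the standard property of centroids, $\bar b-(x_0-\bar b)/d\in K$. Hence $\bar b\in\frac1{d+1}x_0+\frac d{d+1}K\subset K'$. We will show that
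\begin{equation}\label{E:centroid}
\log\Vol(K\cap A)=h(X)\le\log\omega+S(\bar b)+CN^{2/3}\Lambda .
\end{equation}
The slice contains a $d$-ball of radius $r/N$ about $x_0$, so $h(X)=d\log R+O(d\Lambda)$. Put $n=N^{2/3}$.

Suppose first that $d<2n$. The uniform distribution on $\bar b+\delta rB\subset K$ shows that
\[
\log\omega+S(\bar b)\ge\log\big(|S^{d-1}|/N\big)+d\log(\delta r)\ge d\log R-Cd\Lambda ,
\]
and \eqref{E:centroid} follows.

Suppose next that $d\ge2n$. Let $Z$ be a maximizer for $S^n_A(\bar b)$ and let $V=V(Z)$. Then $Z$ is $(n/V)$-log-concave. Since $V(X)\le R^2$, comparison with $X$ gives
\[
h(X)\le h(Z)+\frac n2\log\frac{R^2}V .
\]
Together with \eqref{E:ent}, this yields $\frac{d-n}2\log(R^2/V)\le Cd\Lambda$, and so $\log(R^2/V)\le C\Lambda$. Thus $h(X)\le h(Z)+Cn\Lambda$, and Lemma \ref{L:up} applies to $Z$. Since $\Phi(\bar b,m/V)\le S(\bar b)$, we obtain \eqref{E:centroid}.
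\end{proof}

The first lemma says that a random central hyperplane section has at least about the Gaussian mass, even after it is tilted so as to restore its mean.

\begin{lemma}\label{L:hyp}
Let $N\geq N_0$ and $2\le d\le N$. Let $Z$ be an $s$-log-concave vector in $\R^d$ with mean $0$ and density $g$. Put $V=V(Z)$, $n=sV$ and $I(\theta)=\inf_\xi\int_{\theta^\perp}g(x)e^{\la\xi,x\ra}dx$.

{\rm(a)} For every unit vector $\theta$ we have $I(\theta)\sqrt V\ge c\sqrt n$.

{\rm(b)} If $n\ge N^{7/8}$ and $\theta$ is uniform on the sphere, then
\[
I(\theta)\sqrt V\ge(1-CN^{-1/8})\sqrt{d/(2\pi)}
\]
with probability at least $1-\exp(-cN^{1/8})$.
\end{lemma}

\begin{proof}
By scaling assume $V=1$. Then $\Sigma=\Cov Z$ has trace $1$, and $\Sigma\le I/n$ by \eqref{E:BL}. In particular $n\le d$. Write $\theta=G/|G|$, $a=|\Sigma^{1/2}G|$ and $\tilde Z=\Sigma^{-1/2}Z$.

Given $\xi$, choose a unit vector $e\perp\Sigma^{1/2}G$ and numbers $t,t'$ such that $\la\xi,Z\ra=t\la e,\tilde Z\ra+t'\la G,Z\ra$. For fixed $G$, the pair $(\la e,\tilde Z\ra,\la G,Z\ra/a)$ is isotropic and log-concave. If $p$ is its density, then
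\begin{equation}\label{E:2d}
\int_{\theta^\perp}g(x)e^{\la\xi,x\ra}dx=\frac{|G|}a\int_\R e^{tx}p(x,0)\,dx .
\end{equation}
The last integral is at least $c$ by \eqref{E:plane}, and $|G|/a\ge\sqrt n$. This proves (a).

For (b), put $p_0(y)=\int p(x,y)dx$ and $p_1(y)=\int xp(x,y)dx$. From $e^z\ge1+z+z_+^2/2$ and \eqref{E:plane},
\begin{equation}\label{E:tilt}
\int_\R e^{tx}p(x,0)\,dx\ge p_0(0)+tp_1(0)+ct^2\ge p_0(0)-Cp_1(0)^2 .
\end{equation}
The functions $p_0(y)$ and $\int x_\pm\,p(x,y)dx$ are log-concave. By \eqref{E:plane} they are at most $C$ everywhere and at least $c$ on $[-c,c]$. Therefore $|p_i(y)-p_i(0)|\le C|y|$ for all $y$ and $i=0,1$.

Let $\eta=N^{-1/8}$, let $\psi$ be the density of $N(0,\eta^2)$, and define
\[
F_0(G)=\E_Z\,\psi(\la G,Z\ra),\qquad F_1(G)=\E_Z\big[\tilde Z\,\psi(\la G,Z\ra)\big].
\]
If $|a-1|\le\eta$, the continuity estimate above gives
\begin{equation}\label{E:F}
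p_0(0)=aF_0(G)+O(\eta),\qquad p_1(0)=a\la e,F_1(G)\ra+O(\eta),
\end{equation}
uniformly in $e$. By Jensen's inequality,
\[
\E F_0=\E\big(2\pi(|Z|^2+\eta^2)\big)^{-1/2}\ge(2\pi)^{-1/2}-\eta .
\]

To estimate $F_1$, let $Z'$ be an independent copy of $Z$, and put $u=|Z|^2-1$, $u'=|Z'|^2-1$ and $w=\la Z,Z'\ra$. Integrating over $G$ first gives
\[
\E|F_1|^2=\E\big[\la\tilde Z,\tilde Z'\ra\,\kappa\big],\qquad
\kappa=\frac1{2\pi}\Big((1+\eta^2+u)(1+\eta^2+u')-w^2\Big)^{-1/2}.
\]
We always have $\kappa\le\eta^{-2}$, and $\kappa$ is smooth near $(u,u',w)=0$, uniformly in $\eta$. Hence there are bounded constants $\kappa_0,\kappa_1$ such that
\[
|\kappa-\kappa_0-\kappa_1(u+u')|\le C\eta^{-2}(u^2+u'^2+w^2).
\]
The affine part contributes nothing, because $\E\tilde Z=0$. By \eqref{E:BL}, $\E u^2\le4/n$ and $\E w^2=\tr\Sigma^2\le1/n$. Also $\E\la\tilde Z,\tilde Z'\ra^2=d$. The Cauchy--Schwarz inequality and \eqref{E:CW} now give
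\[
\E|F_1|^2\le C\eta^{-2}\sqrt d/n\le C\eta .
\]

Since $|\psi'|\le\eta^{-2}$ and $\Sigma\le I/n$, both $F_0$ and $F_1$ are $\eta^{-2}n^{-1/2}$-Lipschitz. The function $a$ is $n^{-1/2}$-Lipschitz and $\E a^2=1$. By Gaussian concentration, outside an event of probability $C\exp(-c\eta^6n)$ we have
\[
|a-1|\le\eta,\qquad|G|\ge(1-\eta)\sqrt d,\qquad F_0\ge(2\pi)^{-1/2}-2\eta,\qquad|F_1|\le C\sqrt\eta .
\]
This event does not depend on $\xi$, and $\eta^6n\ge N^{1/8}$. So (b) follows from \eqref{E:2d}, \eqref{E:tilt} and \eqref{E:F}.
\end{proof}

\begin{lemma}\label{L:up}
In the setting of Theorem \ref{T:vol}, the following holds with probability at least $1-e^{-N}/2$. Let $Z$ have a density on a slice $K\cap(b+H)$, with mean $b\in(1-N^{-3})K$ and $V=V(Z)\ge e^{-N\Lambda}R^2$. If $Z$ is $(N^{2/3}/V)$-log-concave, then
\[
h(Z)\le\log\omega+\Phi(b,m/V)+CN^{2/3}\Lambda .
\]
\end{lemma}

\begin{proof}
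Put $n=N^{2/3}$ and $\ell=\lceil N^{1/3}\rceil\le n/2$. By \eqref{E:BL} there is no such $Z$ unless $n\le N-m$, so we may assume $\ell\le N-m$. Let $b'\in\mathcal N$, and let $s$ belong to the grid $(1+1/N)^im/R^2$, $0\le i\le3N^2\Lambda$. With the minimizing $\xi$ of \eqref{E:W}, the function
\[
g(x)=1_K(b'+x)\exp\big(\la\xi,x\ra-s|x|^2/2-W(b',s)\big)
\]
is a probability density on $\R^N$. By \eqref{E:BP}, Markov's inequality and a union bound, with the required probability all these densities satisfy
\begin{equation}\label{E:Markov}
\int_{H^\ell}g(x_1)\cdots g(x_\ell)\,[x_1,\dots,x_\ell]^m\,dx\le\omega^\ell e^{CN\Lambda}.
\end{equation}

Now let $Z$ be as in the statement. Move it by \eqref{E:hom} so that its mean is some $b'\in\mathcal N$, subtract $b'$, and let $Z_1,\dots,Z_\ell\in H$ be independent copies of the result. They have mean $0$, entropy at least $h(Z)-1$, and $V(Z_i)=V'=(1-\delta)^2V$. They are $(n/V')$-log-concave. Choose $s$ in the grid with $m\le sV'\le(1+1/N)m$. Jensen's inequality applied to \eqref{E:Markov} gives
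\begin{equation}\label{E:Jensen}
\ell\Big(h(Z_1)-\frac{sV'}2-W(b',s)\Big)+m\,\E\log[Z_1,\dots,Z_\ell]\le\ell\log\omega+CN\Lambda .
\end{equation}

Let $P$ be an orthogonal projection of $H$ whose kernel has dimension less than $\ell$. By \eqref{E:BL}, $\E|PZ_1|^2\ge(1-\ell/n)V'$, and $Q=|PZ_1|^2/\E|PZ_1|^2$ has variance at most $C/n$. By \eqref{E:CW}, $\E\log^2Q\le C$ and $\Pb(Q<1/2)\le C/n^2$. The inequality
\[
\log Q\ge(Q-1)-C(Q-1)^2-|\log Q|\,1_{\{Q<1/2\}}
\]
then gives $\E\log Q\ge-C/n$. Now $[Z_1,\dots,Z_\ell]$ is the product of the distances from each $Z_i$ to the span of its predecessors. Therefore
\[
\E\log[Z_1,\dots,Z_\ell]\ge\frac\ell2\log V'-\frac{C\ell^2}n .
\]
Insert this in \eqref{E:Jensen} and divide by $\ell$:
\[
h(Z)\le\log\omega+W(b',s)+\frac m2\log\frac eV+C\Big(\frac{N\ell}n+\frac{N\Lambda}\ell\Big).
\]
Finally, $W(b',s)\le W(b,s)+1\le W(b,m/V)+1$.
\end{proof}

\subsection{Limiting Means}

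Let $b_y$ and $V_y$ be the mean and the value of $V$ for the window $\mu_{s,y}$. Center the window at the random point $y=\sigma G$, and define
\[
v=v(s,\sigma)=\frac1N\,\E V_y,\qquad q=q(s,\sigma)=\frac1N\,\E|b_y|^2 .
\]
A random slice of codimension $m=\alpha N$ at distance $\rho\sqrt N$ from the origin will be described by the solutions $s,\sigma>0$ of
\begin{equation}\label{E:RS}
sv=\alpha,\qquad\alpha\sigma^2=q+\frac{1-\alpha}\alpha\,\rho^2 .
\end{equation}

\begin{theorem}\label{T:means}
Fix $L\ge2$, $\rho>0$ and $k\ge1$. Let $K_N\subset\R^N$ be convex bodies with
\[
N^{-L}B\subset K_N\subset L\sqrt N\,B,\qquad\Vol(K_N)\ge L^{-N}.
\]
Let $A_N$ be an affine subspace of codimension $m=m_N$, parallel to the first $k$ coordinate axes and at distance $\rho\sqrt N$ from the origin, where $\alpha=m/N\in[1/L,1-1/L]$. Let $U$ be a uniformly random orthogonal matrix. Suppose that, for some fixed $\lambda>1$, the dilate $\lambda A_N$ meets $UK_N$ w.h.p.

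Then \eqref{E:RS} has a solution for all large $N$. For every choice of solutions the following statements hold.

{\rm(a)} The volume of the slice satisfies
\[
\log\Vol(UK_N\cap A_N)=\log\omega+\E\,h(\mu_{s,\sigma G})-\frac m2\log(Nv)+o(N).
\]

{\rm(b)} Let $\zeta_N\in\R^k$ be the first $k$ coordinates of the centroid of $UK_N\cap A_N$, and let $\gamma_k$ be the standard Gaussian measure on $\R^k$. If $\phi$ is Borel and $\int_{\R^k}|\phi(x)|e^{-a|x|}dx<\infty$ for some $a>0$, then
\[
\frac{\int_{UK_N\cap A_N}\phi(x_1,\dots,x_k)\,dx}{\Vol(UK_N\cap A_N)}-\int_{\R^k}\phi\Big(\zeta_N+\sqrt{\tfrac v{1-\alpha}}\;x\Big)\,d\gamma_k(x)\longrightarrow0
\]
in probability. Moreover $q\ge\rho^2$, and the Prokhorov distance from the law of $\zeta_N$ to $N\big(0,\frac{q-\rho^2}{1-\alpha}I_k\big)$ tends to $0$.
\end{theorem}

\begin{proof}
Constants may now depend on $L,\rho,\lambda$. We write $K=K_N$, and we rotate the subspace instead of the body. Thus $U^{-1}A_N=A(\rho)$, where
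\[
A(t)=t\sqrt N\,\theta+H,
\]
$H$ is a uniformly random subspace of codimension $m$, and $\theta$ is a uniform unit vector in $H^\perp$. Put
\begin{equation}\label{E:Delta}
\tau=\rho\sqrt{(1-\alpha)/\alpha},\qquad\Delta_\rho(x)=\la G,x\ra-\sqrt{m(|x|^2+N\tau^2)} .
\end{equation}
The second equation in \eqref{E:RS} is then $\alpha\sigma^2=q+\tau^2$. Lemma \ref{L:hit} below shows that the sign of $\Delta_\rho$ decides which sets $A(\rho)$ meets.

\smallskip
\emph{Step 1: solutions exist and are bounded.} The derivative of $y\mapsto b_y$ is $s\Cov\mu_{s,y}$, which lies between $0$ and $I$. For $y=\sigma G$, Gaussian integration by parts and the Gaussian Poincar\'e inequality give
\begin{equation}\label{E:Stein}
\E\la y,b_y\ra=\sigma^2svN,\qquad\E\big||b_y|-\sqrt{qN}\big|\le2\sigma .
\end{equation}
The window maximizes $h(Z)-\frac s2\E|Z-y|^2$ among vectors in $K$. Compare it with $(1-t)Z+tx$ and let $t\downarrow0$. This yields
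\begin{equation}\label{E:normal}
s\la y-b_y,\,x-b_y\ra\le N\qquad\text{for all }x\in K .
\end{equation}

Put $f_1=sv-\alpha$ and $f_2=\alpha\sigma^2-q-\tau^2$. Since $v,q\le L^2$, there are constants $s_0,\sigma_1>0$ such that $f_1<0$ for $s\le s_0$ and $f_2>0$ for $\sigma\ge\sigma_1$. Also $f_2<0$ for $\sigma<\tau$.

We claim that there is a constant $s_1>s_0$ such that, for large $N$, $f_1>0$ whenever $f_2=0$ and $s\ge s_1$. The variable $\max_K\Delta_{\lambda\rho}$ has variance $O(N)$, and $A(\lambda\rho)$ meets $K$ w.h.p. So Lemma \ref{L:hit}(a) forces $\E\max_K\Delta_{\lambda\rho}\ge-o(N)$. If $f_2=0$, the Cauchy--Schwarz inequality gives
\[
\sigma\sqrt{m(|x|^2+N\lambda^2\tau^2)}=\sqrt{(Nq+N\tau^2)(|x|^2+N\lambda^2\tau^2)}\ge\sqrt{qN}\,|x|+N\lambda\tau^2 .
\]
With \eqref{E:normal} it follows that, for $x\in K$,
\[
\la y,b_y\ra-|b_y|^2\ge\sigma\Delta_{\lambda\rho}(x)+N\lambda\tau^2+\big(\sqrt{qN}-|b_y|\big)|x|-N/s .
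\]
Let $x$ maximize $\Delta_{\lambda\rho}$ and take expectations. By \eqref{E:Stein},
\[
\sigma^2f_1=\sigma^2sv-q-\tau^2\ge(\lambda-1)\tau^2-1/s-o(1),
\]
uniformly in $s$. This proves the claim.

By compactness, for a large $M$ the function $f_1+M(s-s_0)|f_2|$ is positive on the side $s=s_1$ of $[s_0,s_1]\times[0,\sigma_1]$. It is negative on the side $s=s_0$. By the Poincar\'e--Miranda theorem it has a common zero with $f_2$, and this zero solves \eqref{E:RS}. We have also shown that every solution lies in $[s_0,s_1]\times[\tau,\sigma_1]$.

\smallskip
\emph{Step 2: the random window.} Fix a solution, and put
\[
F=\E\,h(\mu_{s,y})-\frac m2\log(Nv).
\]
With $u(y)=\log\int_Ke^{-s|x-y|^2/2}dx$, we have $h(\mu_{s,y})=u(y)+\frac s2(V_y+|b_y-y|^2)$. Here $\nabla u=s(b_y-y)$. Also $\nabla V_y=s\Cov_{\mu_{s,y}}(|x-b_y|^2,x)$, which has norm at most $2\sqrt{V_y}$ by \eqref{E:BL}. Thus $V_y$, $|b_y|^2$, $\la y,b_y\ra$ and $h(\mu_{s,y})$ have gradients $O(\sqrt N+|y|)$, and hence variances $O(N)$. By \eqref{E:RS} and \eqref{E:Stein},
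\begin{equation}\label{E:typ}
\begin{aligned}
sV_y&=m+o(N),&|b_y|^2&=qN+o(N),\\
\la y,b_y\ra&=(q+\tau^2)N+o(N),\qquad&\Phi(b_y,s)&=F+o(N).
\end{aligned}
\end{equation}
Since $h(\mu_{s,y})\ge u(y)\ge\log\Vol K-\frac s2(L\sqrt N+|y|)^2$, we also have
\begin{equation}\label{E:Flow}
\log\omega+F\ge-CN .
\end{equation}

\smallskip
\emph{Step 3: an upper bound with a gap.} Put
\[
D(b,s')=\big(|b|/\sqrt N-\sqrt q\,\big)^2+\min\{1,\log^2(s'/s)\}.
\]
We show that, uniformly over $s'>0$ and over $b\in\operatorname{int}K$ within distance $1$ of $A(\rho)$,
\begin{equation}\label{E:gap}
\Phi(b,s')+cN\,D(b,s')\le F+o(N).
\end{equation}

Apply Lemma \ref{L:conc} with $\xi=s(y-b_y)$; note that $|\xi|\le C\sqrt N$ w.h.p. At $t_0=\log s$ the vector $Z_{t_0}$ has law $\mu_{s,y}$. So $M(t_0)=\Phi(b_y,s)+\la\xi,b_y\ra$, and $M'(t_0)=o(N)$ by \eqref{E:typ}.

Let $|t-t_0|\le(1-\alpha)/4$. From $|M''|\le N/2$ we get $\tr(I-J_t)\ge(1-\alpha)N/2$ w.h.p. Hence at least $(1-\alpha)N/4$ eigenvalues of $J_t$ are at most $1-(1-\alpha)/4$. On the other hand, $Z_t$ maximizes $h(Z)+\la\xi,\E Z\ra-e^tV(Z)/2$. Comparison with the uniform distribution on $K$ gives $h(Z_t)\ge-CN$, so $\log\det J_t\ge-CN$ by \eqref{E:ent}. As $J_t\le I$, at most $CN/\log(1/\varepsilon)$ eigenvalues are below $\varepsilon$. Taking $\varepsilon$ to be a small constant, we find $\tr(J_t-J_t^2)\ge cN$.

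So $M''\le-cN$ on this interval, and $M$ is concave on $\R$. Consequently, for all $b$ and $s'$,
\begin{equation}\label{E:support}
\Phi(b,s')+cN\min\{1,\log^2(s'/s)\}\le F-\la\xi,b-b_y\ra+o(N).
\end{equation}
Write $p=|b|^2/N\le L^2$. By \eqref{E:Delta} and \eqref{E:typ},
\begin{align*}
s^{-1}\la\xi,b-b_y\ra&\ge\sigma\la G,b\ra-N\sqrt{qp}-N\tau^2-o(N)\\
&=\sigma\Delta_\rho(b)+N\Big[\sqrt{(q+\tau^2)(p+\tau^2)}-\sqrt{qp}-\tau^2\Big]-o(N).
\end{align*}
The bracket is at least $c(\sqrt p-\sqrt q)^2$, because
\[
(q+\tau^2)(p+\tau^2)-(\sqrt{qp}+\tau^2)^2=\tau^2(\sqrt p-\sqrt q)^2 .
\]
Therefore \eqref{E:support} gives, uniformly in $b$ and $s'$,
\[
\Phi(b,s')+cN\,D(b,s')\le F-s\sigma\Delta_\rho(b)+o(N).
\]
The left side does not involve $G$. For $\varepsilon>0$, consider the closure of the set of $b$ for which it exceeds $F+\varepsilon N$ for some $s'$. This set is deterministic, and w.h.p. $\Delta_\rho\le-c\varepsilon N$ on it. By Lemma \ref{L:hit}(a), its distance from $A(\rho)$ exceeds $1$ w.h.p. This proves \eqref{E:gap}.

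\smallskip
\emph{Step 4: the volume.} By hypothesis $A(\rho)$ meets $K/\lambda$ w.h.p. So Theorem \ref{T:vol} applies, with $\Lambda=O(\log N)$, and \eqref{E:gap} gives the upper bound in (a).

For the lower bound, fix $\varepsilon>0$ and $0<\rho_1<\rho$. The set
\[
T=\{b\in(1-1/N)K:\ S(b)\ge F-\varepsilon N\}
\]
is compact and convex by Lemma \ref{L:conc}. Contraction by the factor $1-1/N$ lowers $S$ by at most $2$, so \eqref{E:typ} shows that $(1-1/N)b_y\in T$ w.h.p. It also shows that $\Delta_\rho(b_y)=o(N)$. Hence $\max_T\Delta_{\rho_1}\ge c(\rho-\rho_1)N$ w.h.p. By Lemma \ref{L:hit}(b), $A(\tilde\rho)$ meets $T$ w.h.p., for some $\tilde\rho\to\rho_1$. Theorem \ref{T:vol} then gives
\[
\log\Vol\big(K\cap A(\tilde\rho)\big)\ge\log\omega+F-\varepsilon N-o(N).
\]
Since $A(\lambda\rho)$ contains a point of $K$, convexity shows that $K\cap A(\rho)$ contains a copy of $K\cap A(\tilde\rho)$ scaled by $(\lambda\rho-\rho)/(\lambda\rho-\tilde\rho)$. Letting $\varepsilon\downarrow0$ and $\rho_1\uparrow\rho$ completes the proof of (a).

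\smallskip
\emph{Step 5: the means.} Condition on $A(\rho)$, and let $X$ be uniform on $K\cap A(\rho)$, with mean $\bar b$. By (a) and \eqref{E:centroid}, $S(\bar b)\ge F-o(N)$. So \eqref{E:gap} gives
\begin{equation}\label{E:bbar}
|\bar b|^2=qN+o(N).
\end{equation}

Let $Y=X+N^{1/8}G'$, where $G'$ is an independent standard Gaussian vector in $H$. The law $\nu_Y$ of $X$ given $Y$ is $N^{-1/4}$-log-concave. Write $\hat b$ for its mean and $\hat V$ for its value of $V$. We have $h(\nu_Y)\le h(X)$, and by \eqref{E:ent}
\[
h(X)-\E\,h(\nu_Y)=h(Y)-h(N^{1/8}G')\le\tfrac12N^{-1/4}V(X)\le CN^{3/4}.
\]
So $h(\nu_Y)\ge h(X)-N^{7/8}$ outside a set of $Y$ of probability $O(N^{-1/8})$. For these $Y$, statement (a), \eqref{E:Flow} and \eqref{E:ent} give $\hat V\ge cN$. Thus Lemma \ref{L:up} applies to $\nu_Y$ contracted by the factor $1-N^{-3}$, whose mean is within distance $1$ of $A(\rho)$. Comparing its conclusion with (a) and \eqref{E:gap}, we obtain
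\[
|\hat b|^2=qN+o(N),\qquad\hat V=m/s+o(N)=vN+o(N).
\]

All the vectors involved have norm $O(\sqrt N)$. So \eqref{E:bbar} gives
\[
\E|\hat b-\bar b|^2=\E|\hat b|^2-|\bar b|^2=o(N).
\]
By \eqref{E:BL}, $|X-\hat b|^2=\hat V+o(N)$ and $\Cov(X-\hat b)\le N^{1/4}I$. Therefore, for an independent copy $X'$ of $X$,
\[
|X-\bar b|^2=vN+o(N),\qquad\la X-\bar b,X'-\bar b\ra=o(N).
\]

Given $A(\rho)$, the images under $U^{-1}$ of the first $k$ basis vectors form a uniformly random frame in $H$, and $\dim H=(1-\alpha)N$. Pass to subsequences along which $\alpha,v,q$ converge; note that $v\ge\alpha/s_1$. Theorem \ref{T:DF} applies to $X-\bar b$, with $v_0=\lim v/(1-\alpha)$. The vector $\zeta_N$ consists of the coordinates, in this frame, of the projection of $\bar b$ onto $H$. By \eqref{E:bbar}, that projection has squared length $(q-\rho^2)N+o(N)$. This gives the law of $\zeta_N$ and its tightness, and the convergence of the means follows. Finally, \eqref{E:RS} and \eqref{E:Stein} give
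\begin{equation}\label{E:q}
(1-\alpha)(q-\rho^2)=q-\alpha^2\sigma^2=\frac1N\,\E|b_y-\alpha y|^2\ge0 .
\end{equation}
This completes the proof of (b).
\end{proof}

\begin{lemma}\label{L:conc}
Let $K\subset\R^N$ be a convex body, fix $\xi\in\R^N$, and put
\[
M(t)=\max_b\big\{\Phi(b,e^t)+\la\xi,b\ra\big\}.
\]
For $s=e^t$ there is a unique $z$ such that the vector $Z_t$ with density proportional to $1_K(x)e^{\la\xi,x\ra-s|x-z|^2/2}$ has mean $z$. This vector maximizes $h(Z)+\la\xi,\E Z\ra-sV(Z)/2$, and $M(t)$ is attained at $b=z$. With $J_t=s\Cov Z_t\le I$, we have
\[
M'(t)=\frac{m-\tr J_t}2,\qquad-\frac N2\le M''(t)\le-\frac18\tr(J_t-J_t^2).
\]
In particular $M$ is concave, and $S$ is concave on the interior of $K$.
\end{lemma}

\begin{proof}
Since $V(Z)=\min_z\E|Z-z|^2$, the Gibbs principle gives
\[
M(t)=\frac m2\log\frac{es}m+\max_z\Psi(z,t),\qquad\Psi(z,t)=\log\int_Ke^{\la\xi,x\ra-s|x-z|^2/2}dx .
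\]
The function $\Psi$ tends to $-\infty$ as $|z|\to\infty$. Its gradient in $z$ is $s$ times the difference between the mean of the normalized integrand and $z$. Its Hessian in $z$ is $s^2\Cov-sI$. This is negative definite, because equality in \eqref{E:BL} for a linear function requires a Gaussian marginal, and $K$ is bounded. So there is a unique maximizer $z$, it is smooth in $t$, and it equals the mean. This proves the assertions about $Z_t$ and the formula for $M'$.

Further, $M''(t)$ is the maximum over $\dot z\in\R^N$ of the second derivative of $\Psi$ in the direction $(\dot z,1)$. Write $x=\sqrt s(Z_t-z)$ and $\eta=\sqrt s\,\dot z$. Then $x$ is $1$-log-concave, with mean $0$ and covariance $J=J_t$, and
\[
M''(t)=\max_\eta\Big\{\Var Q-|\eta|^2-\frac12\tr J\Big\},\qquad Q=\la\eta,x\ra-\frac{|x|^2}2 .
\]
Taking $\eta=0$ gives $M''\ge-N/2$. For the upper bound we must show that
\begin{equation}\label{E:var}
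\Var Q\le|\eta|^2+\frac12\tr J-\frac18\tr(J-J^2).
\end{equation}

Replacing $1_K$ by its convolution with a narrow Gaussian, and passing to the limit afterwards, we may assume that $x$ has a smooth density $e^{-P}$ on $\R^N$ with $\nabla^2P\ge I$. Choose coordinates in which $J$ is diagonal, with entries $j_i$. Let $\cl=-\Delta+\nabla P\cdot\nabla$. By \eqref{E:BL}, $\cl\ge1$ on functions of mean $0$. Bochner's formula gives, for $f$ in the domain of $\cl$,
\begin{equation}\label{E:Boch}
\E(\cl f)^2\ge\E\|\nabla^2f\|_{HS}^2+\E|\nabla f|^2 .
\end{equation}
Take $f=\cl^{-1}(Q-\E Q)$. Since $\partial_iQ=\eta_i-x_i$,
\begin{align*}
\Var Q&=2\,\E\la\nabla Q,\nabla f\ra-\E(\cl f)^2\\
&\le\sum_i\E\big[2\,\partial_iQ\,\partial_if-(\partial_if)^2-|\nabla\partial_if|^2\big]\\
&\le\sum_i\E\big[\partial_iQ\,(1+\cl)^{-1}\partial_iQ\big]=|\eta|^2+\sum_i\E\big[x_i(1+\cl)^{-1}x_i\big].
\end{align*}
Next take $f=\cl^{-1}x_i$. Then $\E\nabla f=\E[x\,x_i]$ has length $j_i$. Applying \eqref{E:BL} to the partial derivatives of $f$ in \eqref{E:Boch} gives $j_i\ge2\E|\nabla f|^2-j_i^2$. That is,
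\[
\E[x_i\cl^{-1}x_i]=\E|\nabla f|^2\le(j_i+j_i^2)/2 .
\]
Since $(1+a)^{-1}\le(1+a^{-1})/4$ for $a>0$, the spectral theorem yields
\[
\E\big[x_i(1+\cl)^{-1}x_i\big]\le\frac{j_i}4+\frac{j_i+j_i^2}8=\frac{j_i}2-\frac{j_i-j_i^2}8 .
\]
This proves \eqref{E:var}.

Finally, let $b$ be an interior point of $K$. Let $s$ attain the maximum in \eqref{E:Phi}, and let $\xi$ attain the minimum in \eqref{E:W}. For this $\xi$ and $t=\log s$, we have $z=b$ and $\tr J_t=m$. So $t$ maximizes the concave function $M$. This means that $S(b')+\la\xi,b'\ra\le S(b)+\la\xi,b\ra$ for all $b'$. Thus $S$ has a supporting hyperplane at every point, and is concave.
\end{proof}

\begin{lemma}\label{L:hit}
Fix $\rho,\varepsilon>0$, let $\alpha\in[1/L,1-1/L]$, and let $T\subset L\sqrt NB$ be a non-empty compact set, which may depend on $N$.

{\rm(a)} If $\max_T\Delta_\rho\le-\varepsilon N$ w.h.p., then w.h.p. the distance from $T$ to $A(\rho)$ exceeds $1$.

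{\rm(b)} If $T$ is convex and $\max_T\Delta_\rho\ge\varepsilon N$ w.h.p., then $A(\tilde\rho)$ meets $T$ w.h.p., for a random $\tilde\rho$ that tends to $\rho$ in probability.
\end{lemma}

\begin{proof}
Let $\Gamma$ be an $m\times N$ matrix and $g$ an $m$-vector, with independent standard Gaussian entries. The kernel $\tilde H$ of $(\Gamma,-g)$ is a uniformly random subspace of codimension $m$ in $\R^{N+1}$. The affine subspace $\{x:(x,\tau\sqrt N)\in\tilde H\}$ has a rotation invariant law. Its squared distance from the origin is $N\tau^2\la(\Gamma\Gamma^T)^{-1}g,g\ra$. The inner product has the law of a ratio $\chi^2_m/\chi^2_{N-m+1}$ of independent variables, so this squared distance is $N\rho^2+o(N)$. Hence this subspace can be realized as $A(\tilde\rho)$ with $\tilde\rho\to\rho$.

It meets $T$ exactly when $\tilde H$ meets the radial projection of $T\times\{\tau\sqrt N\}$ onto $S^N$. The width of this projection is
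\[
\E\max_{x\in T}\frac{\la G,x\ra}{\sqrt{|x|^2+N\tau^2}}+O(1).
\]
The maximum here is a $1$-Lipschitz function of $G$. So the width is at most $\sqrt m-c\varepsilon\sqrt N$ in case (a) and at least $\sqrt m+c\varepsilon\sqrt N$ in case (b). Theorem \ref{T:Gordon} now gives (b).

For (a), the hypothesis persists, with $\varepsilon/2$, on the closed $c\varepsilon\sqrt N$-neighborhood of $T$. So $A(\tilde\rho)$ misses this neighborhood w.h.p., while $A(\rho)$ is a translate of $A(\tilde\rho)$ by $o(\sqrt N)$.
\end{proof}

An isotropic body, such as the simplex, need not lie in a ball of radius $O(\sqrt N)$. Its random slices do, and so Theorem \ref{T:means} extends to it.

\begin{corollary}\label{C:iso}
Let $K_N$ be any isotropic convex bodies, and let $m/N\in[\alpha_0,1-\alpha_0]$ with $\alpha_0>0$. Let $\rho$, $k$, $A_N$ and $U$ be as in Theorem \ref{T:means}, and suppose that $\lambda A_N$ meets $UK_N$ w.h.p. for some fixed $\lambda>1$. Then the conclusions of Theorem \ref{T:means} hold for $K_N$, with the windows formed from $K_N\cap L\sqrt NB$ for a suitable $L=L(\alpha_0)$.
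\end{corollary}

\begin{proof}
Write $K=K_N$. An isotropic body contains $B$, and $\Vol K\ge c^N$ by the slicing theorem of Klartag and Lehec \cite{KL}. By Markov's inequality, $K_1=K\cap\sqrt{2N}B$ has at least half the volume of $K$. So $K\cap L\sqrt NB$ satisfies the size conditions of Theorem \ref{T:means} when $L$ is large. It remains to show that w.h.p. this truncation changes none of the slices $K\cap A(t)$.

These slices lie in $H+\R\theta$, a uniformly random linear subspace of codimension $m-1$. Let $T=\{x\in K:|x|=L\sqrt N\}$, which we may assume non-empty. Take a maximal set of points $x_i\in T$ at mutual distances greater than $3\sqrt N/\varepsilon$. The sets $x_i+K_1/\varepsilon$ are disjoint subsets of $(1+1/\varepsilon)K$, so there are at most $2(1+\varepsilon)^N$ points. The width of $T/(L\sqrt N)$ is therefore at most
\[
\sqrt{2\varepsilon N+2}+\frac{3\sqrt N}{\varepsilon L}.
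\]
This is less than $\sqrt m/2$ if we choose first $\varepsilon$ small and then $L$ large. By Theorem \ref{T:Gordon}, $H+\R\theta$ misses $T$ w.h.p. By convexity, its intersection with $K$ then lies in $L\sqrt NB$.
\end{proof}

We close with an example showing that the random center in Theorem \ref{T:means} really occurs. For the ball $\sqrt NB$ and $\rho<1$, the slice is a ball. Then $\zeta_N=0$, and the limiting variance is $(1-\rho^2)/(1-\alpha)$. As $\alpha,\rho\to0$, this becomes the standard Gaussian limit of \cite{PS1,PS2}.

Now take the cube $[-1,1]^N$, and let $m/N$ tend to some $\alpha\in(0,1)$. Let $x$ be the vector $G/t$ with its coordinates truncated to $[-1,1]$. For a large fixed $t$, the ratio $\la G,x\ra/(|x|\sqrt N)$ has a limit greater than $\sqrt\alpha$. By Lemma \ref{L:hit}(b) and convexity, the hypotheses of Theorem \ref{T:means} therefore hold for all small $\rho>0$.

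The windows of the cube are product measures. Let $\beta(y)$ be the mean of the density proportional to $e^{-s(x-y)^2/2}$ on $[-1,1]$, and let $g$ be a standard Gaussian variable. Then \eqref{E:RS} becomes
\[
\E\,\beta'(\sigma g)=\alpha,\qquad\alpha\sigma^2=\E\,\beta(\sigma g)^2+\frac{1-\alpha}\alpha\rho^2 .
\]
By \eqref{E:q}, each coordinate of $\zeta_N$ has asymptotic variance
\[
\frac{\E\big(\beta(\sigma g)-\alpha\sigma g\big)^2}{(1-\alpha)^2}.
\]
This is bounded away from $0$, because $|\beta|\le1$ and $\sigma\ge\tau$. So for the cube, even the mean of $x_1$ over the slice does not converge in probability to a constant.

\end{document}
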